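# The Memory Required for One-Pass Detection of Faint Lines and Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**—A curve is to be detected from independent measurements in an image. A fraction $\varepsilon$ of the measurements arise from the curve, with Gaussian noise of small standard deviation $\sigma$, and the rest are uniformly distributed. The detector reads each measurement once and has $S$ bits of memory. It is assumed that the curve is faint, $\varepsilon\ln^8(1/\varepsilon)\le\sigma$, and that $S\ge\ln^3(1/\varepsilon)$. The least number of measurements sufficient for detection is shown to be $\max\{n,\min\{\varepsilon^{-2}S^{-1/2},n^3S^{-2}\}\}$, up to powers of $\ln(1/\varepsilon)$, where $n=\sigma/\varepsilon^2$. The lower bound holds for every one-pass detector, whatever its running time. The formula applies to a class of regular families of curves which includes lines, circles, ellipses, and segments of length bounded below. For sufficiently faint lines, the memory needed to make full use of the data is, up to logarithmic factors, the number of models obtained by Maybank from the Rao metric.

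**Index Terms**—Analysis of algorithms, Hough transform, line detection, lower bounds, memory, Radon transform, Rao metric.

## 1 Introduction

Many methods for finding lines and curves in an image accumulate votes in a large array. Maybank [12] uses the Rao metric to calculate how many distinct structures have to be considered. If the image is the unit disc and the measurement noise has standard deviation $\sigma$, then the number of distinct lines is

$$n_T=\pi/(2\sqrt3\,\sigma^2).$$

He proposes this number as a measure of the difficulty of detection. He also conjectures, in support of a claim by Stewart [21], that at a fixed noise level the proportion of inliers needed for detection tends to zero as the number $N$ of measurements increases.

The conjecture needs some interpretation. The disc is covered by $O(1/\sigma)$ strips of width $\sigma$, so some strip always contains a proportion of order $\sigma$ of the measurements. The quantity which can tend to zero is the proportion $\varepsilon$ of measurements that actually arise from the structure. If $\varepsilon$ is much less than $\sigma$, then about $n=\sigma/\varepsilon^2$ measurements are needed. The usual algorithms store either all these measurements or a full array of counters. This paper determines how far it is possible to improve on them.

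Let a detector read independent measurements once, using $S$ bits of memory, and let the outliers be uniformly distributed. Suppose that $\sigma$ is small, $\varepsilon<\sigma$, $\varepsilon\ln^8(1/\varepsilon)\le\sigma$, and $S\ge\ln^3(1/\varepsilon)$. It is shown that the number of measurements necessary and sufficient for detection is

$$N_0=\max\left\{n,\ \min\left\{\frac{1}{\varepsilon^2\sqrt S},\ \frac{n^3}{S^2}\right\}\right\},\qquad n=\frac{\sigma}{\varepsilon^2},\tag{1}$$

up to powers of $\ln(1/\varepsilon)$. Under the same conditions, and to the same accuracy, the consequences are: 1) A line detector which uses only $n$ measurements needs $\min\{n,n_T\}$ bits. It must have room for the data or for all the models. 2) If there is less memory, then it is optimal either to reduce the resolution of the image or to observe one small window at a time. 3) The formula is the same for all the regular families defined in Section 3.2, although their Rao volumes have different orders of magnitude.

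Earlier work is reviewed in Section 2. The model and the theorem are stated in Section 3. The lower bound is proved in Section 4 and a matching algorithm is given in Section 5. The theorem is applied to lines and other curves in Section 6, and open questions are listed in Section 7.

## 2 Detection with Limited Memory

Several methods reduce the memory used by the Hough transform. The adaptive Hough transform [10] refines a small array, the randomized Hough transform [22] keeps a list of candidates, and Offen and Werman [16] replace the array with a sketch. Kiryati et al. [11] relate the number of accumulators to the resolution for particular versions of the transform. These papers do not give lower bounds for arbitrary detectors. Thresholds for detecting geometric objects with unrestricted memory are obtained by Arias-Castro et al. [1].

Lower bounds involving memory are known for other statistical problems. Dagan and Shamir [2] treat families of nearly uncorrelated alternatives, Diakonikolas et al. [3] treat tests for uniformity, and Garg et al. [5] treat structures planted in matrices. These results bound the product $NS$. In the present problem, about $\varepsilon^{-2}$ measurements suffice with very little memory. A bound on $NS$ which is valid for all $S$ can therefore give no more than about $N\ge\varepsilon^{-2}/S$. It cannot give either of the terms involving $S$ in (1).

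The closest method is the truncation of likelihood ratios, due to Raz [19] and developed by Garg et al. [6]. Pensia et al. [18] extend it to continuous testing problems and obtain a general bound in terms of high moments of mixtures of the alternatives.

The new argument also uses truncation, with two changes. First, the truncation is made on every dyadic interval of time. Second, the large values of a mixture, which occur where many curves meet, are not estimated using high moments. They are counted, simultaneously for all the relevant mixtures. These changes lead to the term $n^3/S^2$.

The counting uses Maurey's random sampling method, as applied to restricted isometries in [8], [20], and a change of measure of the kind used in [13]. The geometric estimates are versions of two classical properties of the Radon transform: it gains half a derivative in $L^2$ [9], and it maps $L^{3/2}$ to $L^3$ [15]. The proof of the second estimate uses pairs of points, following Drury [4]. The idea of searching in a small neighborhood is familiar in robust estimation [14].

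## 3 Probabilistic Model for Faint Structures

### 3.1 The Model for the Measurements

The image $D$ is the unit disc and $\mu$ is the uniform probability measure on $D$. Functions on $D$ are extended by zero to $\mathbb R^2$. Each point $\theta$ of a parameter space $T$ specifies a curve $M(\theta)\subset\mathbb R^2$, with arc length measure $h_\theta$ depending measurably on $\theta$.

Let $\phi_\sigma$ be the Gaussian density with mean $0$ and covariance $\sigma^2I$. As in [12], noise is added by a heat flow lasting for a time $\sigma^2/2$. Here the flow takes place in the plane and the measurement is conditioned to lie in $D$. The resulting density $f_\theta$ with respect to $\mu$ is defined by

$$\int Ff_\theta\,d\mu=Z_\theta^{-1}\int (F*\phi_\sigma)\,dh_\theta,\qquad Z_\theta=\int(1_D*\phi_\sigma)\,dh_\theta,\tag{2}$$

for bounded functions $F$ on $D$. The notation $f_\theta(E)=\int_Ef_\theta\,d\mu$ is used.

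The measurements are independent. Their distribution is $P_0=\mu$ if no structure is present. If $M(\theta)$ is present, then their distribution $P_\theta$ has density $1-\varepsilon+\varepsilon f_\theta$.

### 3.2 Regular Families

Let $B(x,r)$ be the disc with center $x$ and radius $r$, and let $\hat F$ be the unitary Fourier transform of $F$. The family of curves is *regular*, with constant $\kappa$, if the following conditions hold.

**(R1)** For all $\theta$, $x$, and $r>0$, $h_\theta(D)\ge1/\kappa$ and $h_\theta(B(x,r))\le\kappa r$. If $x\in M(\theta)$ and $r\le1$, then $h_\theta(B(x,r))\ge r/\kappa$.

**(R2)** For $0<w\le1/2$, there is a set $G(w)\subseteq T$ of at most $w^{-\kappa}$ sample points with the following property. For each $\theta$, there is a $\theta'\in G(w)$ such that all of $M(\theta)\cap D$ is within distance $w$ of $M(\theta')$.

**(R3)** There is a probability measure $\nu$ on $T$ such that, for all real Schwartz functions $F$,

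$$\int\Big(\int F\,dh_\theta\Big)^2d\nu(\theta)\le\kappa\int|\hat F(\xi)|^2|\xi|^{-1}d\xi,\tag{3}$$

$$\iiint|F(x)F(y)|\,|x-y|\,dh_\theta(x)\,dh_\theta(y)\,d\nu(\theta)\le\kappa\|F\|_1^2.\tag{4}$$

These conditions are verified for the usual families in Section 6. The letters $c,C$ denote positive constants which depend only on $\kappa$ and may change from line to line.

Let $\sigma\le1$. A Gaussian with covariance $\sigma^2I$ centered at $x\in D$ gives mass at least $c$ to $D\cap B(x,\sigma)$. The upper bound in (R1) is preserved by convolution with $\phi_\sigma$, and a sum over annuli shows that $h_\theta*\phi_\sigma\le C/\sigma$. It follows that

$$c\le Z_\theta\le C,\qquad f_\theta\le C/\sigma,\qquad f_\theta(B(x,r))\le Cr.\tag{5}$$

### 3.3 Detectors

A detector with $S$ bits has at most $2^S$ states and a fixed initial state $V_0$. On reading the measurement $X_i$, it moves to the state $V_i=\Phi_i(V_{i-1},X_i)$. After $N$ measurements it uses $V_N$ to decide whether to report a structure. The maps $\Phi_i$ are arbitrary measurable functions. They and the decision rule may depend on $\sigma$, $\varepsilon$, and a random seed independent of the data. No memory is charged for the seed or for the index $i$.

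The detector *succeeds* if it reports a structure with probability at most $1/3$ under $P_0$ and at least $2/3$ under every $P_\theta$. Let $N(\sigma,\varepsilon,S)$ be the least $N$ for which some detector succeeds. Let $\Lambda=\ln(1/\varepsilon)$.

**Theorem.** *For each $\kappa$ there is a $\sigma_0>0$ with the following property. If the family is regular with constant $\kappa$, $S$ is an integer, and*

$$0<\varepsilon<\sigma\le\sigma_0,\qquad\varepsilon\Lambda^8\le\sigma,\qquad S\ge\Lambda^3,\tag{6}$$

*then, with $N_0$ as in (1),*

$$\Lambda^{-34}N_0\le N(\sigma,\varepsilon,S)\le\Lambda^{12}N_0.\tag{7}$$

The powers of $\Lambda$ have not been optimized. Since $\Lambda\ge\ln(1/\sigma_0)$, it is assumed throughout that $\Lambda$ is sufficiently large in terms of $\kappa$.

## 4 Lower Bound for the Number of Measurements

Let $N\le\Lambda^{-34}N_0$. It is shown that, for every detector and every set $E$ of states,

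$$\int\big(P_\theta(V_N\in E)-P_0(V_N\in E)\big)\,d\nu(\theta)\le C\Lambda^{-1/2}.\tag{8}$$

The seed is regarded as fixed. On averaging over the seed, (8) shows that the detector cannot succeed.

The proof has three parts. The coarse component of $f_\theta$ is removed, because $N$ measurements are too few to reveal it. It is then shown that a memory state can support only a small set of values of $\theta$. Finally, this fact is applied to each dyadic interval of time.

### 4.1 Removal of the Coarse Component

Pinsker's inequality, and the bound of the Kullback-Leibler divergence by the $\chi^2$ divergence, show that the total variation distance between product measures $P^N$, $Q^N$ is at most $(N\chi^2(P\|Q))^{1/2}$. By (5), $\chi^2(P_\theta\|P_0)\le C/n$. Thus (8) holds if $N\le n/\Lambda$.

Suppose that $N>n/\Lambda$, in which case $N_0>n$. After adding steps in which the measurement is ignored, it can be assumed that $N$ is a power of 2 and

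$$n/\Lambda<N\le2\Lambda^{-34}\min\{\varepsilon^{-2}S^{-1/2},n^3S^{-2}\}.$$

Define

$$w=\Lambda N\varepsilon^2,\qquad\delta=\Lambda^{31}\big(S\varepsilon^2w+S^2n^{-3}\big).\tag{9}$$

It follows that

$$\sigma\le w\le1,\quad N\le\varepsilon^{-2},\quad\log_2N\le3\Lambda,\quad S\le\varepsilon^{-4},\quad\delta\ge\Lambda^{31}\varepsilon^3,\quad N\delta\le3\Lambda^{-3}.\tag{10}$$

Divide $D$ into the Voronoi cells of a maximal $w$-separated subset of $D$. The cells are convex, with diameter at most $2w$ and area at least $cw^2$. Let $\Pi$ be the operator which averages a function over each cell, and let $g_\theta=f_\theta-\Pi f_\theta$. By (5),

$$0\le\Pi f_\theta\le C/w,\qquad|g_\theta|\le C/\sigma,\qquad\int g_\theta\,d\mu=0.\tag{11}$$

Let $P'_\theta$ have density $1+\varepsilon g_\theta$, which is at least $1/2$. The densities of $P_\theta$ and $P'_\theta$ differ by $\varepsilon(\Pi f_\theta-1)$, so

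$$N\chi^2(P_\theta\|P'_\theta)\le CN\varepsilon^2/w=C/\Lambda.$$

It therefore suffices to prove (8) with $P'_\theta$ in place of $P_\theta$.

For $A\subseteq T$ with $\nu(A)>0$, let $\nu_A$ be $\nu$ conditioned on $A$. The following estimates are proved in Appendix A, for bounded functions $a$ and for $\lambda>0$:

$$\int\Big(\int a(\theta)g_\theta(x)\,d\nu(\theta)\Big)^2d\mu(x)\le Cw\int a^2\,d\nu,\tag{12}$$

$$\mu\Big\{x:\int g_\theta(x)^2\,d\nu_A(\theta)>\lambda\Big\}\le\frac{C}{\sigma^3\lambda^3\nu(A)}.\tag{13}$$

### 4.2 Number of Large Increments

Let $1\le\tau\le N$ and let $X_1,\dots,X_\tau$ be independent with distribution $\mu$. Let $b_i(\theta)\in[0,21]$ be any measurable function of $\theta$ and $X_1,\dots,X_{i-1}$. Define

$$v_i(\theta,x)=\varepsilon b_i(\theta)g_\theta(x),\qquad q(\theta,x)=(21\varepsilon g_\theta(x))^2,\qquad Y(\theta)=\sum_{i=1}^\tau v_i(\theta,X_i).$$

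The averages of these functions under $\nu_A$ are written $v_i(A,x)$, $q(A,x)$, $Y(A)$. By (6) and (11),

$$v_i(\theta,x)^2\le q(\theta,x)\le\beta^2,\qquad\beta=\Lambda^{-7}.\tag{14}$$

A set $A$ is called *large* if $\nu(A)\ge\tau\delta$. If $A$ is large, then (12) with $a=b_i1_A/\nu(A)$, and (13), yield

$$\int v_i(A,x)^2d\mu(x)\le\frac{C\varepsilon^2w}{\tau\delta},\qquad\mu\{x:q(A,x)>\lambda\}\le\frac{C}{n^3\lambda^3\tau\delta}.\tag{15}$$

These inequalities hold for all values of the measurements.

**Lemma 1.** *With probability at least $1-\varepsilon^3$, the following holds for all large sets $A$ and all integers $1\le s\le S$: fewer than $s$ indices $i$ satisfy $|v_i(A,X_i)|>\Lambda^{-3}/s$.*

*Proof.* If $s<\Lambda^2$, then there are no such indices, by (14). Let $s\ge\Lambda^2$ and set

$$y=\Lambda^{-3}/s,\qquad\lambda=\Lambda^{-10}/s,\qquad m=\lceil s/\Lambda^2\rceil\le2s/\Lambda^2.$$

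For $\vartheta=(\theta_1,\dots,\theta_m)\in T^m$, let $\bar v_i(x)$, $\bar q(x)$ be the averages of $v_i(\theta_j,x)$, $q(\theta_j,x)$ over $j$. Define

$$E_i=\{x:|\bar v_i(x)|>y/2\ \text{ or }\ \bar q(x)>\lambda\},\qquad k(\vartheta)=\sum_i1_{E_i}(X_i),\qquad k'(\vartheta)=\sum_i\mu(E_i).$$

For fixed $\vartheta$, the set $E_i$ is determined by $X_1,\dots,X_{i-1}$. The conditional expectation of $\exp(1_{E_i}(X_i))$ is $1+(e-1)\mu(E_i)\le\exp(2\mu(E_i))$. It follows that $\mathbb E\exp(k-2k')\le1$. Hence the random variable

$$\Psi_s=\int\exp\big(k(\vartheta)-2k'(\vartheta)\big)\,d\nu^m(\vartheta)$$

has expectation at most 1. By Markov's inequality and $S\le\varepsilon^{-4}$, there is an event of probability at least $1-\varepsilon^3$ on which $\Psi_s\le\varepsilon^{-7}$ for all $\Lambda^2\le s\le S$.

Fix measurements in this event, and suppose that the assertion fails for $A$ and $s$. Choose $\vartheta$ at random from $\nu_A^m$. For each fixed $i$ and $x$, it is claimed that:

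(a) If $|v_i(A,x)|>y$, then $x\in E_i$ with probability at least $1-\varepsilon^3$.

(b) If $|v_i(A,x)|\le y/4$ and $q(A,x)\le\lambda/2$, then $x\in E_i$ with probability at most $\varepsilon^3$.

To see this, note that

$$y^2/\lambda=y/\beta=\lambda/\beta^2=\Lambda^4/s.$$

If $q(A,x)\le2\lambda$, then the variance of $v_i(\theta_j,x)$ is at most $2\lambda$. Bernstein's inequality bounds the probability that $|\bar v_i(x)-v_i(A,x)|\ge y/4$ by

$$2\exp\big(-cm\min\{y^2/\lambda,\ y/\beta\}\big)\le2e^{-c\Lambda^2}.$$

The multiplicative Chernoff bounds apply to the variables $q(\theta_j,x)/\beta^2\in[0,1]$. They give the bound $\exp(-cm\lambda/\beta^2)\le e^{-c\Lambda^2}$ for the probability that $\bar q(x)\le\lambda$ when $q(A,x)>2\lambda$. They give the same bound for the probability that $\bar q(x)>\lambda$ when $q(A,x)\le\lambda/2$. Since $3e^{-c\Lambda^2}\le\varepsilon^3$, both (a) and (b) follow.

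By (a), applied at $x=X_i$, the mean of $k$ under $\nu_A^m$ is at least $s(1-\varepsilon^3)$. By (b), (15), Chebyshev's inequality, and (9), the mean of $k'$ is at most

$$\tau\varepsilon^3+\frac{C\varepsilon^2w}{\delta y^2}+\frac{C}{n^3\lambda^3\delta}\le\varepsilon+\frac{Cs}{\delta}\big(\Lambda^6S\varepsilon^2w+\Lambda^{30}S^2n^{-3}\big)\le\varepsilon+\frac{Cs}{\Lambda}.$$

The mean of $k-2k'$ is thus at least $s/2$. By (10), $\nu(A)^m\ge\varepsilon^{3m}\ge e^{-6s/\Lambda}$. On restricting the integral for $\Psi_s$ to $A^m$ and applying Jensen's inequality, it follows that

$$\Psi_s\ge e^{-6s/\Lambda}e^{s/2}\ge e^{\Lambda^2/4}>\varepsilon^{-7}.$$

This is a contradiction. ∎

### 4.3 Models Supported by a Memory State

**Lemma 2.** *Let $V$ be a function of $X_1,\dots,X_\tau$ with at most $2^S$ values. For each value $z$ of positive probability, let*

$$A_z=\{\theta:\mathbb E(Y(\theta)\mid V=z)>1/\Lambda\}.$$

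*Then $\mathbb E\,\nu(A_V)\le2\tau\delta$.*

*Proof.* Let $A$ be a fixed large set and let $\zeta_i=S\Lambda^3v_i(A,X_i)$. Given the earlier measurements, $\zeta_i$ has mean zero. By (9) and (15), its conditional second moment is at most

$$CS^2\Lambda^6\varepsilon^2w/(\tau\delta)\le S/\tau.$$

The inequality $\exp(\min\{\zeta,1\})\le1+\zeta+\zeta^2$ holds for all real $\zeta$. It yields $\mathbb E\exp(\sum_i\min\{\zeta_i,1\})\le e^S$. Therefore

$$\sum_i\min\{\zeta_i,1\}\le4S\tag{16}$$

with probability at least $1-e^{-3S}$.

Suppose that (16) and the conclusion of Lemma 1 both hold. There are then fewer than $S$ indices with $\zeta_i>1$. The $s$th largest of the corresponding increments $v_i(A,X_i)$ is at most $\Lambda^{-3}/s$. It follows that

$$Y(A)\le4\Lambda^{-3}+\Lambda^{-3}(1+\ln S)\le1/(2\Lambda).\tag{17}$$

The sets $A_z$ are not random, and there are at most $2^S$ of them. Thus (17) holds for all the large sets $A_z$, outside an event of probability at most $\varepsilon^3+2^Se^{-3S}\le2\varepsilon^3$.

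Let $p$ be the probability that $A_V$ is large. The definition of $A_z$ and the bound $|Y|\le\tau$ yield

$$p/\Lambda\le\mathbb E\big(Y(A_V);\ A_V\text{ is large}\big)\le p/(2\Lambda)+2\tau\varepsilon^3.$$

Hence $p\le4\Lambda\tau\varepsilon^3\le\tau\delta$, and $\mathbb E\,\nu(A_V)\le\tau\delta+p\le2\tau\delta$. ∎

### 4.4 Truncation on Dyadic Intervals

Let $I\subseteq\{1,\dots,N\}$ be an interval. Let $\Gamma_I(u,z)$ be the probability under $P_0$ that the detector moves from state $u$ to state $z$ while reading the measurements indexed by $I$. Let $\Gamma^\theta_I$ be the corresponding matrix under $P'_\theta$. The matrix for an empty interval is the identity. Inequalities between matrices are entrywise, and $\mathbf 1$ is the vector of ones.

Set $\eta=1/\Lambda$. Matrices $\tilde Q_I$, $Q_I$, which depend on $\theta$, are defined recursively for dyadic intervals $I$. If $I$ has one element, then $\tilde Q_I=\Gamma_I^\theta$. If $I$ has left and right halves $J$, $J'$, then $\tilde Q_I=Q_JQ_{J'}$. In both cases,

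$$Q_I=\min\{\tilde Q_I,\ (1+\eta)\Gamma_I\}.$$

By induction, $0\le Q_I\le\Gamma^\theta_I$. Nothing is removed when $I$ has one element, because $|\varepsilon g_\theta|\le\eta$. The aim is to show that little probability is removed in total.

For $i\in I$, let $I^-_i$, $I^+_i$ be the parts of $I$ strictly before and strictly after $i$. The interval $I_i^-$ is a union of at most $\log_2N$ maximal dyadic intervals. Let $Q_{I,i}$ be the product of their matrices $Q$, taken in order of time. Since $(1+\eta)^{3\Lambda}<21$,

$$0\le Q_{I,i}\le21\,\Gamma_{I_i^-}.\tag{18}$$

In addition,

$$\tilde Q_I-\Gamma_I\le\sum_{i\in I}Q_{I,i}\big(\Gamma^\theta_{\{i\}}-\Gamma_{\{i\}}\big)\Gamma_{I_i^+}.\tag{19}$$

This is an equality if $I$ has one element. The general case follows by induction from

$$\tilde Q_I-\Gamma_I=(Q_J-\Gamma_J)\Gamma_{J'}+Q_J(Q_{J'}-\Gamma_{J'}),$$

because $Q_J\le\tilde Q_J$, $Q_{J'}\le\tilde Q_{J'}$, and the matrices $\Gamma_{J'}$, $Q_J$ are nonnegative.

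Fix a state $u$ and a dyadic interval $I$ with $|I|\ge2$. Run the detector on $I$ under $P_0$, starting from $u$, and let $V$ be its final state. Apply Sections 4.2 and 4.3 to the $\tau=|I|$ measurements in this run, with

$$b_i(\theta)=Q_{I,i}(u,V_{i-1})\big/\Gamma_{I_i^-}(u,V_{i-1}),$$

where $0/0=0$. By (18), $b_i(\theta)\in[0,21]$. The Markov property shows that the $(u,z)$ entry of the $i$th term in (19) is

$$\sum_{u'}Q_{I,i}(u,u')\int\varepsilon g_\theta(x)\,\Gamma_{I_i^+}(\Phi_i(u',x),z)\,d\mu(x)=\mathbb E\big(v_i(\theta,X_i);\ V=z\big).$$

Therefore, if $\Gamma_I(u,z)>0$,

$$\tilde Q_I(u,z)\le\Gamma_I(u,z)\big(1+\mathbb E(Y(\theta)\mid V=z)\big).$$

It follows that probability is removed from this entry only if $\theta\in A_z$. The amount removed from any entry is at most $\Gamma_I(u,z)$, because $\tilde Q_I\le(1+\eta)^2\Gamma_I$. Lemma 2 now yields

$$\int\big((\tilde Q_I-Q_I)\mathbf 1\big)(u)\,d\nu(\theta)\le\mathbb E\,\nu(A_V)\le2|I|\delta.\tag{20}$$

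Let $d_I=\mathbf 1-Q_I\mathbf 1\ge0$. Then

$$d_I=d_J+Q_Jd_{J'}+(\tilde Q_I-Q_I)\mathbf 1.$$

Let $L_j$ be the maximum of $\int d_I(u)\,d\nu$ over all states $u$ and all dyadic intervals of length $2^j$. Recall that $Q_J\le(1+\eta)\Gamma_J$, where the stochastic matrix $\Gamma_J$ does not depend on $\theta$. It follows from (20) that

$$L_0=0,\qquad L_j\le2(1+\eta)L_{j-1}+2^{j+1}\delta.$$

By induction, $L_j\le j(1+\eta)^j2^{j+1}\delta$. For $2^j=N$, (10) gives $L_j\le126\Lambda N\delta\le C\Lambda^{-2}$.

Finally, let $I=\{1,\dots,N\}$. For every set $E$ of states,

$$P'_\theta(V_N\in E)\le\sum_{z\in E}Q_I(V_0,z)+d_I(V_0)\le P_0(V_N\in E)+\eta+d_I(V_0).$$

Integration over $\theta$ establishes (8), and with it the lower bound in (7).

## 5 Upper Bound for the Number of Measurements

A single algorithm attains all the terms in (1). It has two parameters, a resolution and a window size. The symbols $w$ and $m$ are given new values in this section.

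### 5.1 Preliminaries

Let $w,\ell$ be integer powers of 2 such that $\sigma\le w\le\ell\le1$ and $w\le w_0$, where $w_0$ is a small constant depending on $\kappa$. The square $[-1,1]^2$ is divided into *windows* of side $\ell$, and these are divided into *pixels* of side $w$. Windows and pixels are intersected with $D$. For $\theta'\in G(w)$, let $U(\theta')$ be the union of the pixels which contain a point within $2w$ of $M(\theta')$.

Let $r\le1$ and $r\le R$. The points of a square of side $R$ which are within $4r$ of $M(\theta')$ have area at most $CrR$. To see this, take a maximal $r$-separated set among the points of $M(\theta')$ within $4r$ of the square. By (R1), the disjoint discs of radius $r/3$ about these points each have $h_{\theta'}$ measure at least $cr$, and together have measure at most $CR$. There are thus at most $CR/r$ points. The discs of radius $5r$ about them cover the set in question.

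The cases $(r,R)=(w,\ell)$ and $(r,R)=(\ell,2)$ show that

$$\mu(U(\theta')\cap W)\le Cw\ell\tag{21}$$

for every window $W$, and that $U(\theta')$ meets at most $C/\ell$ windows.

Given $\theta$, choose $\theta'$ as in (R2). Then $U(\theta')$ contains $D\cap B(x,\sigma)$ for every $x\in M(\theta)\cap D$, so $f_\theta(U(\theta'))\ge c$. Each window has $f_\theta(W)\le C\ell$, by (5). It follows that there is a constant $c_1>0$ such that at least $c/\ell$ windows satisfy

$$f_\theta(U(\theta')\cap W)\ge3c_1\ell.$$

These windows are called *good*. If $W$ is good, $E=U(\theta')\cap W$, and $w_0$ is small enough, then (21) gives

$$P_\theta(E)-\mu(E)=\varepsilon\big(f_\theta(E)-\mu(E)\big)\ge2c_1\varepsilon\ell.\tag{22}$$

### 5.2 Algorithm 1

1. Set $m=\lceil\Lambda^2w/(\varepsilon^2\ell)\rceil$.
2. Repeat $\lceil\Lambda/\ell\rceil$ times:

   2.1. Choose one of the $4/\ell^2$ windows $W$ uniformly at random.

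   2.2. Read $m$ new measurements and record the number in each pixel of $W$.

   2.3. For each $\theta'\in G(w)$, let $E=U(\theta')\cap W$. Set a flag if $E$ contains at least $m(\mu(E)+c_1\varepsilon\ell)$ of these measurements.

   2.4. Erase the record.
3. Report a structure if the flag is set.

### 5.3 Probability of Error

Each set $E$ tested in line 2.3 has probability at most $Cw\ell$ under $P_0$ and under $P_\theta$, by (5), (21), and $\varepsilon\le w$. Bernstein's inequality bounds the probability that its count differs from the mean by at least $mc_1\varepsilon\ell$ by

$$2\exp(-cm\varepsilon^2\ell/w)\le2e^{-c\Lambda^2}.$$

There are at most $2\Lambda\varepsilon^{-\kappa-1}$ tests. The probability of a false detection therefore tends to zero as $\Lambda$ increases.

If $M(\theta)$ is present, then each round selects a good window with probability at least $c\ell$. By (22), the probability of a missed detection is at most $e^{-c\Lambda}+2e^{-c\Lambda^2}$.

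### 5.4 Memory and Number of Measurements

The record in line 2.2 can be kept as an array of $(\ell/w)^2$ counters, each with $O(\Lambda)$ bits.

Alternatively, it can be kept as a list of pixel addresses, one for each measurement in $W$. Under $P_0$ or $P_\theta$, the probability of $W$ is at most $\ell^2+C\varepsilon\ell\le C_1\ell^2$. A round is abandoned if the list would exceed $2C_1m\ell^2$ entries. Since $m\ell^2\ge\Lambda^2$, the Chernoff bound shows that the probability of abandoning any round is at most $2\Lambda\varepsilon^{-1}e^{-c\Lambda^2}$.

Algorithm 1 thus succeeds using at most

$$4\Lambda^3\frac{w}{\varepsilon^2\ell^2}\ \text{ measurements and }\ C\Lambda\min\Big\{\frac{\ell^2}{w^2},\ \frac{\Lambda^2w\ell}{\varepsilon^2}\Big\}\ \text{ bits}.\tag{23}$$

The first choice of parameters reduces the resolution. Let $\ell=1$ and let $w$ be the least power of 2 not less than $\max\{\sigma,\Lambda S^{-1/2}\}$. By (6), $w\le w_0$. The memory is at most $CS/\Lambda\le S$ bits, and the number of measurements is at most

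$$8\Lambda^4\max\{n,\varepsilon^{-2}S^{-1/2}\}.$$

The second choice reduces the window. It is needed only if $n^3S^{-2}<\varepsilon^{-2}S^{-1/2}$, that is, if $S>n\sigma\varepsilon^{-2/3}$. Let $w$ be the least power of 2 not less than $\sigma$. Let $\ell$ be the greatest power of 2 not exceeding $\min\{1,S/(\Lambda^4n)\}$. Then $\ell\ge w$, because $\varepsilon^{-2/3}\Lambda^{-4}\ge2$. The memory is at most $C\Lambda^3n\ell\le S$ bits, and the number of measurements is at most

$$32\Lambda^{11}\max\{n,n^3S^{-2}\}.$$

These two choices give the upper bound in (7). The proof of the theorem is complete.

## 6 Application to Line Detection

### 6.1 Parameter Space for Lines

Fix $0<\rho_0<1$. Let $\theta=(\rho,\alpha)\in[-\rho_0,\rho_0]\times[0,\pi)$ specify the line $x_1\cos\alpha+x_2\sin\alpha=\rho$. The restriction on $\rho$ excludes lines which only graze the image.

Condition (R1) is immediate. Condition (R2) holds for a square grid in $T$ with spacing at most $w/2$. Let $\nu$ be uniform on $T$. The Fourier slice theorem [9] and Plancherel's theorem give

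$$\int_0^\pi\int_{\mathbb R}\Big(\int F\,dh_\theta\Big)^2d\rho\,d\alpha=2\pi\int|\hat F(\xi)|^2|\xi|^{-1}d\xi,$$

which implies (3). A pair of distinct points is specified by the line through them and by their positions on that line. The Blaschke-Petkantschin formula [7] for this change of variables is

$$dx\,dy=|x-y|\,dh_\theta(x)\,dh_\theta(y)\,d\rho\,d\alpha,$$

which implies (4). The family of lines is therefore regular.

### 6.2 Other Curves

It is shown in Appendix B that (R3) holds whenever (R1) holds and the family contains all small translations, rotations, and dilations of one bounded curve.

Fix $0<r_1<1/2$. Consider the circles in $D$ with radius at least $r_1$, the ellipses in $D$ with semiaxes at least $r_1$, or the segments in $D$ with length at least $r_1$. Each of these curves has length at most $2\pi r$ in any disc of radius $r$, by convexity. It has length at least $\min\{r,r_1/2\}$ in such a disc centered on the curve. Thus (R1) holds.

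Each curve is the image of a fixed curve under an affine map with bounded coefficients. A maximal separated set of the admissible coefficients gives (R2). All three families are therefore regular.

### 6.3 Comparison with the Number of Models

Equation (1) can be written

$$N_0/n=\max\Big\{1,\ \min\big\{(\sigma^{-2}/S)^{1/2},\ (n/S)^2\big\}\Big\}.$$

Let $S_*=\min\{\sigma^{-2},n\}$. Then $N_0=n$ if and only if $S\ge S_*$. If $S=S_*/k$ with $k\ge1$, then $N_0\ge n\sqrt k$.

If $\varepsilon\le\sigma^{3/2}$, then $S_*=\sigma^{-2}$. This is a constant multiple of the number $n_T$ of models for lines, given by (20) in [12] with $\gamma=1/2$. Thus, under (6) and up to powers of $\Lambda$, no one-pass method can use fewer bits than there are models without needing more data. The agreement does not extend to circles and ellipses. Their numbers of models have orders $\sigma^{-3}$ and $\sigma^{-5}$, but $S_*$ is unchanged.

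The powers of $\Lambda$ do not affect the exponents if $\varepsilon=\sigma^a$ and $S=\lceil\sigma^{-b}\rceil$, with $a>1$, $b>0$ fixed and $\sigma\to0$. In this case $N(\sigma,\varepsilon,S)=\sigma^{-\omega+o(1)}$, where $\omega$ is given in Table 1.

**TABLE 1. Exponent for the Number of Measurements**

| Range of $a$ | Range of $b$ | $\omega$ | Optimal method |
|---|---|---|---|
| $1<a<3/2$ | $b\le(8a-6)/3$ | $2a-b/2$ | reduce the resolution |
| $1<a<3/2$ | $(8a-6)/3\le b\le2a-1$ | $6a-3-2b$ | reduce the window |
| $1<a<3/2$ | $b\ge2a-1$ | $2a-1$ | store the measurements |
| $a\ge3/2$ | $b\le2$ | $2a-b/2$ | reduce the resolution |
| $a\ge3/2$ | $b\ge2$ | $2a-1$ | store the full array |

## 7 Conclusion

The number of measurements needed to detect a faint curve in one pass, among uniformly distributed outliers, has been determined up to logarithmic factors, for regular families and under the conditions (6). The two terms which depend on the memory correspond to two properties of integration along curves. The gain of half a derivative gives the power $S^{-1/2}$, and the estimate from $L^{3/2}$ to $L^3$ gives the power $S^{-2}$. The result is asymptotic, and the logarithmic factors are too large to give useful numerical thresholds for images of ordinary size.

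The following problems are not settled here:

1. Obtain matching bounds for strong structures, for which $\varepsilon\ge\sigma$;
2. Allow several passes over the measurements;
3. Determine the logarithmic factors, and treat memories smaller than $\Lambda^3$ bits.

## Appendix A: Estimates for $g_\theta$

To prove (12), let $F=\int a(\theta)g_\theta\,d\nu$ and $H=F-\Pi F$. The operator $\Pi$ is self-adjoint, so $\int Fg_\theta\,d\mu=\int Hf_\theta\,d\mu$. Apply (3) to the Schwartz function $H*\phi_\sigma$. It follows from (2) and (5) that

$$\int\Big(\int Fg_\theta\,d\mu\Big)^2d\nu\le C\int|\hat H(\xi)|^2|\xi|^{-1}d\xi.$$

Define $\psi$ by $\hat\psi=\hat H/|\xi|$. The function $\hat H$ is smooth and vanishes at $0$, so $\psi\in L^2(\mathbb R^2)$. Also $\|\nabla\psi\|_2=\|H\|_2$.

On a convex domain, the $L^2$ distance of a function from its mean is at most the diameter of the domain times the $L^2$ norm of the gradient [17]. Since $H$ has mean zero on each cell,

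$$\int|\hat H|^2|\xi|^{-1}d\xi=\int_DH\psi\,dx=\int_DH(\psi-\Pi\psi)\,dx\le2w\|H\|_2^2\le Cw\int F^2d\mu.$$

The Cauchy-Schwarz inequality now gives

$$\int F^2d\mu=\int a(\theta)\Big(\int Fg_\theta\,d\mu\Big)d\nu\le\Big(\int a^2d\nu\Big)^{1/2}\Big(Cw\int F^2d\mu\Big)^{1/2},$$

and (12) follows.

To prove (13), let $E$ be the set on its left-hand side. Define

$$F=\tfrac12(1_E+\Pi1_E)*\phi_\sigma,\qquad u(\theta)=\int F\,dh_\theta.$$

Then $0\le F\le1$ and $\|F\|_1=\pi\mu(E)$. By (R1), a disc of radius $u(\theta)/(2\kappa)$ contributes at most $u(\theta)/2$ to the integral defining $u(\theta)$. Hence, for every $x$,

$$\int F(y)|x-y|\,dh_\theta(y)\ge u(\theta)^2/(4\kappa).$$

Integrate against $F(x)\,dh_\theta(x)\,d\nu(\theta)$ and apply (4). The result is $\int u^3d\nu\le C\mu(E)^2$.

By (11), $g_\theta^2\le(C/\sigma)(f_\theta+\Pi f_\theta)$. It follows from (2), (5), and Hölder's inequality that

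$$\lambda\mu(E)\le\frac C\sigma\int\!\!\int_E(f_\theta+\Pi f_\theta)\,d\mu\,d\nu_A\le\frac C\sigma\int u\,d\nu_A\le\frac C\sigma\Big(\frac{\mu(E)^2}{\nu(A)}\Big)^{1/3}.$$

This yields (13).

## Appendix B: Similar Copies of a Curve

Identify $\mathbb R^2$ with $\mathbb C$. Let $M$ be a bounded curve with arc length measure $h$ satisfying (R1). Suppose that the family contains $z+aM$ for $|z|\le r_0$, $|a-1|\le r_0$, where $0<r_0\le1/2$. Let $\nu$ be the distribution obtained by choosing $(z,a)$ uniformly. Arc length on $z+aM$ is $|a|$ times the image of $h$. The constants in this appendix may depend on $M$ and $r_0$.

Let $\chi(\zeta)=\int e^{i\zeta\cdot x}dh(x)$. For every $R>0$, (R1) gives

$$\int_{|\zeta|\le R}|\chi|^2d\zeta\le C\int|\chi|^2e^{-|\zeta|^2/(2R^2)}d\zeta\le C\int(h*\phi_{1/R})\,dh\le CR.$$

By Plancherel's theorem in the variable $z$, the left-hand side of (3) is at most

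$$C\int|\hat F(\xi)|^2\int_{|a|\le2}|\chi(\bar a\xi)|^2\,da\,d\xi=C\int\frac{|\hat F(\xi)|^2}{|\xi|^2}\int_{|\zeta|\le2|\xi|}|\chi(\zeta)|^2\,d\zeta\,d\xi.$$

The inner integral on the right is at most $C|\xi|$, and (3) follows.

For $x\ne y$, the map $(z,a)\mapsto(x',y')=(z+ax,z+ay)$ has real Jacobian $|x-y|^2$. Let $r=|x'-y'|$. On the support of $\nu$, $r/2\le|x-y|\le2r$. The left-hand side of (4) is therefore at most

$$C\iint|F(x')F(y')|\ r\left(\iint_{r/2\le|x-y|\le2r}\frac{dh(x)\,dh(y)}{|x-y|^2}\right)dx'\,dy'.$$

By (R1), the expression in parentheses is at most $C/r$. This proves (4).
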